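# The Price of a Causal Inner Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Choe and Veitch showed that a *causal inner product*, one that makes causally separable concepts orthogonal, unifies the linear representations used for probing and for steering. They assume that such an inner product exists. We measure the worst-case cost of this assumption.

Suppose a softmax model of width $d\ge 7$ represents every concept exactly, in both its embedding and unembedding spaces, by $b$-bit integer vectors, where $b\ge C_0\log d$. If one linear map carries the unembedding representations to the embedding representations, then the worst-case width needed to make separable concepts orthogonal lies between $(cb)^{d/2-3}$ and $(Cb)^{d/2+2}$. Without such a map it is at most $(Cb)^d$. If cosines up to a fixed $\varepsilon\in(0,0.99]$ are tolerated, it is $\Theta(d\log b)$ for large $b$. The hard instance has up to $2^{bd}$ concepts, and the upper bounds let the wider model choose its own vocabulary.

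For fixed $d\ge7$, the same construction gives $m$-vertex graphs with real minrank at most $d$ and Lovász number $\Omega_d((\log m)^{d/2-3})$.

## 1 Introduction

A concept such as gender or tense can appear in a language model as two different vectors. One is the common direction of word differences like "queen" minus "king", and it acts as a probe. The other is added to the context to steer the output. Park, Choe and Veitch (2024), henceforth PCV, identify these two vectors using an inner product under which *causally separable* concepts, those that can be varied independently, are orthogonal. Their unification theorem and their explicit formula both start by supposing that this inner product exists.

It is natural to hope that the supposition can be dropped. There are two versions of this hope. The first is that a model with exact probes and steering vectors always has a causal inner product. Five concepts in three dimensions refute this (Example 2.3).

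The second version is more plausible. Perhaps such a failure is an accident of one model, and a somewhat wider model could always hold the same concepts orthogonally, or nearly so. We determine how much wider it has to be.

Our contributions are as follows. They concern concept vectors of width $d\ge7$ with $b$-bit integer entries, $b\ge C_0\log d$. The letters $c,C,C_0$ denote positive absolute constants.

1. We construct a model with exact probes and steering vectors, related by one linear map, whose separable concepts cannot be made appreciably more orthogonal than chance. In any dimension $D$ and under any inner product, their mean squared cosine, for a fixed weighting of the pairs, is at least $1/D-(cb)^{-(d/2-3)}$. Independent random directions achieve $1/D$.
2. We show that the exponent $d/2$ is right. Whenever one linear map relates probes to steering vectors, the concepts fit into a model of width at most $(Cb)^{d/2+2}$ that satisfies all the hypotheses of PCV. Without the linear map, width $(Cb)^d$ suffices.
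3. We find the worst-case width for cosines at most $\varepsilon$. It is $d\log b/\varepsilon^2$ up to a factor $O(\log(2/\varepsilon))$, for $(cb)^{-(d/4-3/2)}\le\varepsilon\le0.99$.

In graph-theoretic terms, we separate real minrank from orthogonality dimension. The earlier explicit separations we know of are exponential in $d$, or logarithmic in the number $m$ of vertices. Ours grows like $(\log m)^{d/2-3}$ for fixed $d$. Section 5 gives the comparison and the sources of our techniques.

**Background on language models.** A model of width $d$ has a vector $\gamma(y)\in\mathbb R^d$ for each word $y$ of a finite vocabulary. Given a context vector $\lambda\in\mathbb R^d$, it outputs $y$ with probability proportional to $\exp(\lambda^\top\gamma(y))$. A binary concept $W$ is specified by counterfactual pairs of words. Two concepts are causally separable when they can be varied jointly, as in the quadruple (king, queen, roi, reine). Logarithms are natural unless marked otherwise.

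## 2 Linear Representations Without an Inner Product

### 2.1 Concepts and their two representations

The *separability graph* $G$ has one vertex per concept, with $W\sim Z$ when $W$ and $Z$ are causally separable.

An *unembedding representation* $\bar\gamma_W$ is a vector of which every counterfactual difference for $W$ is a positive multiple. By Lemma 2.4 of PCV, an *embedding representation* $\bar\lambda_W$ satisfies
$$
\bar\lambda_W^\top\bar\gamma_W>0,\qquad \bar\lambda_W^\top\bar\gamma_Z=0\quad\text{for all } Z\sim W. \tag{2.1}
$$
Their lemma also gives the converse, provided $\bar\gamma_W$ and the vectors of $d-1$ concepts separable from $W$ form a basis. We take (2.1) as our working definition.

**Definition 2.1 (Linear Representation).** A *linear representation* of $G$ of width $d$ assigns vectors $\bar\gamma_W,\bar\lambda_W\in\mathbb R^d$ satisfying (2.1) to each concept. It is

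- *spanning* if $\{\bar\gamma_W\}\cup\{\bar\gamma_Z:Z\sim W\}$ spans $\mathbb R^d$ for every $W$;
- *unified* if there is a matrix $J$ with $\bar\lambda_W=J\bar\gamma_W$ for every $W$;
- *$b$-bit* if all entries of all $\bar\gamma_W$ and $\bar\lambda_W$ are integers of absolute value at most $2^b$.

Spanning is the basis hypothesis of PCV's unification theorem (their Theorem 3.2). That theorem concludes that the representation, suitably scaled, is unified by the Gram matrix $J$ of the causal inner product.

Every such system of vectors comes from a language model.

**Proposition 2.2 (Realization).** *For every linear representation of $G$ of width $d$, there is a softmax model of width $d$, with separability graph $G$, in which each $\bar\gamma_W$ is an unembedding representation. Adding a positive multiple of $\bar\lambda_W$ to any context raises the log-odds of every pair for $W$. It leaves unchanged the log-odds of every pair for every $Z\sim W$.*

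Proofs that are not given in the main text appear in Appendix B.

### 2.2 A causal inner product need not exist

**Example 2.3 (A Cycle of Concepts).** Let $G$ be a cycle of length $m\ge5$, and put $\omega=2\pi/m$. Define
$$
\bar\gamma_j=e_0+\cos(j\omega)e_1+\sin(j\omega)e_2,\qquad \bar\lambda_j=\operatorname{diag}(-\cos\omega,1,1)\,\bar\gamma_j .
$$
Then $\bar\lambda_i^\top\bar\gamma_j=\cos((i-j)\omega)-\cos\omega$. Any three of the $\bar\gamma_j$ are independent, so this is a spanning, unified representation of width $3$.

Fix any inner product on $\mathbb R^3$, and set $a=(\|e_1\|^2+\|e_2\|^2)/2$. Summing around the cycle gives
$$
\sum_j\langle\bar\gamma_j,\bar\gamma_{j+1}\rangle=m(\|e_0\|^2+a\cos\omega)\ \ge\ \cos\omega\sum_j\|\bar\gamma_j\|^2\ \ge\ \cos\omega\sum_j\|\bar\gamma_j\|\,\|\bar\gamma_{j+1}\|.
$$
Hence some separable pair has cosine at least $\cos(2\pi/m)$, which is positive and tends to $1$.

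This example is cheap to repair. A cycle has a proper $3$-coloring, so another model of width $3$ could put its concepts on the coordinate axes. We want an obstruction that survives changing the model.

### 2.3 Causal width

**Definition 2.4 (Causal Width).** For $0\le\varepsilon<1$, let $D_\varepsilon(G)$ be the least $D$ for which there are nonzero vectors $v_W\in\mathbb R^D$ with $|\cos(v_W,v_Z)|\le\varepsilon$ whenever $W\sim Z$.

Every inner product is Euclidean in suitable coordinates. So, in a model of width below $D_\varepsilon(G)$, every inner product gives some separable pair a cosine of absolute value above $\varepsilon$. This holds for any vocabulary, any training procedure and any way of assigning directions to the concepts.

Causal width also limits PCV's Assumption 3.3. That assumption makes $\bar\lambda_W^\top\gamma$ and $\bar\lambda_Z^\top\gamma$ independent when $W\sim Z$ and $\gamma$ is the vector of a uniformly random word. In a model of width $D$, these variables, once centered, lie in an inner product space of dimension at most $D$. They are nonzero by (2.1). If $D<D_\varepsilon(G)$, some separable pair therefore has correlation above $\varepsilon$ in absolute value, and the assumption fails.

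## 3 The Width Needed for a Causal Inner Product

### 3.1 No better than chance

For independent uniform unit vectors $g,g'\in\mathbb R^D$, write
$$
M_r(D)=\mathbb E\,(g^\top g')^{2r}=\prod_{j=0}^{r-1}\frac{2j+1}{D+2j}.
$$
In particular, $M_1(D)=1/D$.

**Theorem 3.1 (Chance-Level Orthogonality).** *There are absolute constants $c,C_0>0$ with the following property. Let $d\ge7$ and $b\ge C_0\log d$ be integers, and put*
$$
N=(cb)^{d/2-3}.
$$
*There is a graph $G$ on at most $2^{bd}$ concepts with a spanning, unified, $b$-bit linear representation of width $d$. There is also a probability distribution $\nu$ on its edges such that, for all integers $D,r\ge1$ and all nonzero vectors $v_W\in\mathbb R^D$,*
$$
\mathbb E_{(W,Z)\sim\nu}\cos^{2r}(v_W,v_Z)\ \ge\ M_r(D)-\frac1N. \tag{3.1}
$$
*In particular, $D_0(G)\ge N$.*

The original model probes and steers every concept exactly. Yet until the width approaches $N$, no model can make the mean squared cosine appreciably smaller than that of directions drawn at random.

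### 3.2 A matching construction

A proper coloring of $G$ gives a causal inner product: place each concept on the axis of its color. Bounded precision always supplies a coloring. Write $\chi(G)$ for the chromatic number.

**Theorem 3.2 (Coloring by Residues).** *Suppose $G$ has a $b$-bit linear representation of width $d$, where $b\ge\max(1,\log d)$. Then $\chi(G)\le(Cb)^d$ for an absolute constant $C$. If the representation is unified, then $\chi(G)\le(Cb)^{d/2+2}$.*

*Moreover, $G$ is an induced subgraph of the separability graph of a model of width $\chi(G)$ with the following properties. Its representation is spanning, it has $\chi(G)$ mutually separable concepts, the Euclidean inner product is causal, and PCV's Assumption 3.3 holds.*

The last paragraph lists the hypotheses of PCV's Theorems 3.2 and 3.4. The new model has its own vocabulary and may have auxiliary concepts. We do not claim that it preserves the old next-word probabilities.

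Let $U_\varepsilon(d,b)$ be the maximum of $D_\varepsilon(G)$ over graphs with a spanning $b$-bit representation of width $d$. Let $U^{\rm uni}_\varepsilon(d,b)$ be the maximum when the representation must also be unified. Since $D_0(G)\le\chi(G)$, the two theorems combine as follows.

**Corollary 3.3 (The Price of Exact Orthogonality).** *For $d\ge7$ and $b\ge C_0\log d$,*
$$
(cb)^{d/2-3}\ \le\ U_0^{\rm uni}(d,b)\ \le\ (Cb)^{d/2+2},
\qquad
U_0^{\rm uni}(d,b)\ \le\ U_0(d,b)\ \le\ (Cb)^d .
$$

For fixed $d$, this determines the exponent of $b$ in the unified case up to an additive constant. A unified model already satisfies the conclusion of PCV's unification theorem, except that $J$ need not be positive definite. The corollary gives the cost of that one requirement.

### 3.3 Approximate orthogonality

**Theorem 3.4 (The Price of Approximate Orthogonality).** *Let $d,b,N$ be as in Theorem 3.1. There are absolute constants $c',C'>0$ such that, for $N^{-1/2}\le\varepsilon\le0.99$,*
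$$
\frac{c'\,d\log b}{\varepsilon^2\log(2/\varepsilon)}\ \le\ U^{\rm uni}_\varepsilon(d,b)\ \le\ U_\varepsilon(d,b)\ \le\ \frac{C'\,d\log b}{\varepsilon^2}.
$$
*For $0\le\varepsilon<N^{-1/2}$, we have $U_\varepsilon^{\rm uni}(d,b)\ge N/2$.*

Thus no constant-factor increase in width suffices at all precisions, even if we only ask that separable concepts have cosine at most $0.99$. At each fixed tolerance, the correct factor is $\Theta(\log b)$.

## 4 The Hard Concept System

Fix integers $k,P\ge2$, and set
$$
n=2k+1,\qquad L=\operatorname{lcm}(1,\dots,P),\qquad h=L^2 .
$$
On $\mathbb Z^n=\mathbb Z^k\times\mathbb Z^k\times\mathbb Z$, consider the indefinite quadratic form
$$
Q(x,y,t)=x^\top y+t^2 .
$$

**Concepts are lattice points.** The concepts are the points of a large box in $\mathbb Z^n$. Two concepts $u,u'$ are separable when $Q(u-u')=h^2$.

**Probes and steering vectors are short.** Let $A(x,y,t)=(y,x,2t)$, so that $Q(u-u')=Q(u)+Q(u')-u^\top Au'$. Define
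$$
\bar\gamma_u=\begin{pmatrix}1\\u\\Q(u)\end{pmatrix},\qquad
\bar\lambda_u=J\bar\gamma_u,\qquad
J=\begin{pmatrix}h^2&0&-1\\0&A&0\\-1&0&0\end{pmatrix}. \tag{4.1}
$$
Then $\bar\lambda_u^\top\bar\gamma_{u'}=h^2-Q(u-u')$. This is a unified linear representation of width $n+2$.

**The graph has almost no negative spectrum.** The choice of $h$ defeats the coloring of Theorem 3.2 at every prime up to $P$, and it costs only $O(P)$ bits. The next lemma shows that no other method does much better than the remaining primes.

**Lemma 4.1 (A Nearly Positive Definite Step).** *There is a random vector $s\in\mathbb Z^n$ and an integer $R\ge 3h$, with $\log R=O(P+\log k)$, such that $Q(s)=h^2$ and $\|s\|_\infty\le R$ always hold, and*
$$
\mathbb E\cos(2\pi\,\xi^\top s)\ \ge\ -2P^{-(k-1)}\qquad\text{for every }\xi\in\mathbb R^n .
$$

The step is drawn from a translate of a random rank-$k$ lattice on which $Q$ vanishes. If $\xi$ is far from the rationals with small denominator, averaging over the lattice cancels the phase unless $k-1$ independent coincidences occur. Otherwise the translation is divisible enough to have almost no effect.

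**A consequence for graph parameters.** The *real minrank* of the complement $\overline G$ is the least rank of a real matrix with nonzero diagonal that vanishes on the edges of $G$, in both orders. Up to signs, it is the least width of a linear representation of $G$. The Lovász number satisfies $\vartheta(\overline G)\le D_0(G)\le\chi(G)$.

**Corollary 4.2 (Minrank Versus the Lovász Number).** *For each $d\ge7$, there are graphs $G$ with arbitrarily many vertices $m$ such that*
$$
\operatorname{minrank}_{\mathbb R}(\overline G)\le d,\qquad \vartheta(\overline G)\ge\Big(\frac{c\log m}{d}\Big)^{d/2-3}.
$$

## 5 Discussion and Related Work

The existence of a causal inner product does not follow from exact linear probing and steering. In the worst case it demands a much wider model. Our hard instance has exponentially many concepts and we have not optimized the constants, so the results do not say that any particular trained model lacks such an inner product.

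**Mutually separable concepts.** PCV's explicit formula also assumes $d$ mutually separable concepts. For a unified representation, this already forces a causal inner product: in the basis they form, the bilinear form $J$ is diagonal with positive entries. Without unification the assumption does not help. We can add to our graph a disjoint $d$-clique with $\bar\gamma_i=\bar\lambda_i=e_i$, and the lower bounds persist.

**Geometry of linear representations.** Garg, Kleinberg and Peng (2026) study how many features can be stored and linearly read at a given width. They observe that representation vectors need not be nearly orthogonal to one another. Our question differs in prescribing a graph of noninterfering pairs and optimizing over all wider models and inner products. Lee et al. (2026) review the objection that near-orthogonality may merely reflect high dimension. Theorem 3.1 gives concepts for which essentially nothing beyond that effect is possible.

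**Minrank and orthogonality dimension.** Our linear representations are the bi-representations of Haemers (1981) and Peeters (1996), and $D_0$ is the orthogonality dimension (Lovász, 1979). Two kinds of real separation were available.

- Line digraphs of complete graphs have real minrank at most $4$, by the polynomial $(j-i')(j'-i)$ on pairs $(i,j),(i',j')$. Their orthogonality dimension is unbounded (Chawin and Haviv, 2023), but their chromatic number is only $O(\log m)$.
- Hamming-distance graphs on $\{\pm1\}^{d-1}$ have real minrank at most $d$ and can have orthogonality dimension $2^{\Omega(d)}$ (Briët et al., 2015). They have fewer than $2^d$ vertices.

Corollary 4.2 exceeds the first bound for every fixed $d\ge9$. Theorem 3.1 exceeds the second already with $O(\log d)$ bits. Large gaps between the Lovász number and minrank over finite fields are also known (Linz, 2024), but they do not supply real representations.

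**Indefinite forms and highly divisible shifts.** The closest techniques are those of Davies (2023) and Göös et al. (2026).

Davies bounds the chromatic number of distance graphs of $x^2+y^2-z^2$ by a spectral argument. He translates isotropic lines by a factorial and averages along them with a positive definite kernel. Through a lift like (4.1), his theorem already rules out a bound depending on $d$ alone. Lemma 4.1 follows his template. Its new ingredients are random isotropic lattices of maximal rank and a quantitative bound on the bit length. Together they give the exponent $d/2$.

Göös et al. use a highly divisible shift to prove that testing orthogonality of $b$-bit vectors in $\mathbb Z^d$ takes $\Omega(d\log b)$ bits of randomized communication, for $3\le d\le b^{\delta}$ and some constant $\delta>0$. Their problem has a single incidence condition. Separability requires both $\bar\lambda_W^\top\bar\gamma_Z$ and $\bar\lambda_Z^\top\bar\gamma_W$ to vanish, and the direct way to force both squares the dimension.

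Reduction modulo a small prime is standard, both in that communication problem (Chattopadhyay, Lovett and Vinyals, 2019) and for distance graphs (Madore, 2015). The tensor argument for (3.1) is a weighted form of Sidelnikov's (1974) inequality. Optimizing the moment in Theorem 3.4 follows Alon (2003), whose bound for nearly orthogonal vectors has the same logarithmic loss.

**Open questions.** Without unification, the exponent of $b$ lies between $d/2-3$ and $d$, and we do not know its value. We also do not know whether constant real minrank forces polylogarithmic orthogonality dimension when precision is unrestricted.

## References

Alon, N. Problems and results in extremal combinatorics I. *Discrete Mathematics* 273, 2003.

Briët, J., Buhrman, H., Leung, D., Piovesan, T., and Speelman, F. Round elimination in exact communication complexity. *TQC*, 2015.

Chattopadhyay, A., Lovett, S., and Vinyals, M. Equality alone does not simulate randomness. *CCC*, 2019.

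Chawin, D. and Haviv, I. Improved NP-hardness of approximation for orthogonality dimension and minrank. arXiv:2301.00732, 2023.

Davies, J. Chromatic number of spacetime. arXiv:2308.16885, 2023.

Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Göös, M., Harms, N., Richter, F. K., and Sofronova, A. No constant-cost protocol for point–line incidence. arXiv:2604.03805, 2026.

Haemers, W. An upper bound for the Shannon capacity of a graph. In *Algebraic Methods in Graph Theory*, 1981.

Lee, S., Canby, M. E., Cho, I., and Hockenmaier, J. A survey on the linear representation hypothesis. arXiv:2609.22695, 2026.

Linz, W. $L$-systems and the Lovász number. arXiv:2402.05818, 2024.

Lovász, L. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25, 1979.

Madore, D. A. The Hadwiger–Nelson problem over certain fields. arXiv:1509.07023, 2015.

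Park, K., Choe, Y. J., and Veitch, V. The linear representation hypothesis and the geometry of large language models. *ICML*, 2024. arXiv:2311.03658.

Peeters, R. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica* 16, 1996.

Sidelnikov, V. M. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Mathematics of the USSR-Sbornik* 24, 1974.

## Appendix A: Summary of Main Results

The table gives the worst-case causal width for $d\ge7$ and $b\ge C_0\log d$, with $N=(cb)^{d/2-3}$.

| Tolerance | Original representation | Lower bound | Upper bound |
|---|---|---|---|
| $\varepsilon=0$ | unified | $(cb)^{d/2-3}$ | $(Cb)^{d/2+2}$ |
| $\varepsilon=0$ | general | $(cb)^{d/2-3}$ | $(Cb)^d$ |
| $N^{-1/2}\le\varepsilon\le0.99$ | either | $\dfrac{c'd\log b}{\varepsilon^2\log(2/\varepsilon)}$ | $\dfrac{C'd\log b}{\varepsilon^2}$ |

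## Appendix B: Proofs

We use two classical facts from number theory.

- **Chebyshev's estimates.** We have $\log\operatorname{lcm}(1,\dots,P)=O(P)$. For $X\ge3$, the product of the odd primes up to $X$ is $e^{\Omega(X)}$.
- **The Chevalley–Warning theorem.** A quadratic form in at least three variables over a finite field has a nonzero zero.

### B.1 Proof of Proposition 2.2

Let the words be the pairs $(K,a)$, where $K$ is a maximal clique of $G$ and $a\in\{0,1\}^K$. The word $(K,a)$ expresses the concepts in $K$, with values $a$. Set
$$
\gamma(K,a)=\sum_{W\in K}a_W\bar\gamma_W .
$$
The counterfactual pairs for $W$ are the pairs of words with the same $K\ni W$ that differ only in $a_W$. Two concepts have a counterfactual quadruple exactly when they lie in a common clique. So the separability graph is $G$.

Every counterfactual difference for $W$ equals $\bar\gamma_W$. The log-odds of a pair for $Z$ in context $\lambda$ is therefore $\lambda^\top\bar\gamma_Z$. The remaining claims follow from (2.1). ∎

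### B.2 Proof of Lemma 4.1

For a real number $u$, let $\|u\|_{\mathbb T}$ be its distance to the nearest integer.

**A spacing fact.** Suppose $\|Lu\|_{\mathbb T}>\rho$, and let $a\in\mathbb R$. Among any $P$ consecutive integers, at most one integer $j$ satisfies
$$
\|a+ju\|_{\mathbb T}\le\frac{\rho}{2L}. \tag{B.1}
$$
Indeed, two solutions would give $\|qu\|_{\mathbb T}\le\rho/L$ for some $1\le q<P$. Since $q$ divides $L$, we would get $\|Lu\|_{\mathbb T}\le(L/q)\|qu\|_{\mathbb T}\le\rho$.

**The step.** Set
$$
\delta=\frac1{32kP^2L},\qquad \Delta=\frac{\delta}{2L},\qquad T=\frac{kP}{\Delta^2}=2^{12}k^3P^5L^4,\qquad R=3kP^2T .
$$
Then $R\ge3h$, and Chebyshev's estimate gives $\log R=O(P+\log k)$. Draw the following independently:

- a uniform vector $\sigma\in\{0,\dots,P-1\}^k$;
- an antisymmetric $k\times k$ matrix $S$, whose entries above the diagonal are independent and uniform in $\{0,\dots,P-1\}$;
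- a vector $z\in\mathbb Z^k$, whose coordinates are independent with law $\mathrm{Binomial}(2T,\tfrac12)-T$.

Define
$$
s=\big(z,\ \ Sz-(\sigma^\top z+2h)\,\sigma,\ \ \sigma^\top z+h\big).
$$
Since $z^\top Sz=0$,
$$
Q(s)=-(\sigma^\top z+2h)\,\sigma^\top z+(\sigma^\top z+h)^2=h^2 .
$$
We have $|z_j|\le T$ and $h\le T$, so $\|s\|_\infty\le kPT+(kPT+2T)P\le R$.

**Averaging over $z$.** Write $\xi=(\alpha,\beta,\tau)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. Then $\xi^\top s=\theta^\top z+\phi$, where
$$
\theta=\alpha+S^\top\beta+(\tau-\beta^\top\sigma)\,\sigma,\qquad \phi=L^2(\tau-2\beta^\top\sigma).
$$
Each $z_j$ is a sum of $2T$ independent uniform $\pm\frac12$ variables. Hence
$$
\mathbb E\cos(2\pi\xi^\top s)=\mathbb E_{\sigma,S}\Big[\cos(2\pi\phi)\prod_{j=1}^k\cos^{2T}(\pi\theta_j)\Big]. \tag{B.2}
$$
The product lies in $[0,1]$.

Let $E$ be the event that $\|\theta_j\|_{\mathbb T}\le\Delta$ for all $j$. For real $u$ we have $\cos^2(\pi u)\le1-4\|u\|_{\mathbb T}^2$. Outside $E$, the product is thus at most $e^{-4T\Delta^2}=e^{-4kP}\le P^{-(k-1)}$.

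It now suffices to show, for each $\xi$, that either $\Pr(E)\le P^{-(k-1)}$ or the integrand in (B.2) is always nonnegative.

**Case 1: $\|L\beta_i\|_{\mathbb T}>\delta$ for some $i$.** Condition on $\sigma$ and on the entries of $S$ outside row $i$ and column $i$. For each $j\ne i$, the coordinate $\theta_j$ is then a constant plus $S_{ij}\beta_i$. These $k-1$ entries $S_{ij}$ are independent, and each is uniform on $P$ consecutive integers. Applying (B.1) with $u=\beta_i$ and $\rho=\delta$ gives $\Pr(E)\le P^{-(k-1)}$.

**Case 2: $\|L\beta_i\|_{\mathbb T}\le\delta$ for all $i$, and $\|L^2\tau\|_{\mathbb T}>1/8$.** We have
$$
L\theta_j=L\alpha_j+\sigma_jL\tau+\sum_{i=1}^k(S_{ij}-\sigma_i\sigma_j)\,L\beta_i .
$$
The coefficients $S_{ij}-\sigma_i\sigma_j$ are integers of absolute value at most $P^2$. On $E$, every $j$ therefore satisfies
$$
\|L\alpha_j+\sigma_jL\tau\|_{\mathbb T}\le L\Delta+kP^2\delta\le2kP^2\delta=\frac1{16L}.
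$$
By (B.1) with $u=L\tau$ and $\rho=1/8$, this leaves at most one possible value for each $\sigma_j$. Thus $\Pr(E)\le P^{-k}$.

**Case 3: $\|L\beta_i\|_{\mathbb T}\le\delta$ for all $i$, and $\|L^2\tau\|_{\mathbb T}\le1/8$.** For every $\sigma$,
$$
\|\phi\|_{\mathbb T}\le\frac18+2kPL\delta=\frac18+\frac1{16P}<\frac14 .
$$
So $\cos(2\pi\phi)>0$, and the integrand in (B.2) is nonnegative. ∎

### B.3 Proof of Theorem 3.1

Put $k=\lfloor(d-3)/2\rfloor\ge2$ and $n=2k+1$, so that $d$ is $n+2$ or $n+3$. We choose $P$ at the end. Take $s$ and $R$ from Lemma 4.1, and set
$$
\eta=2P^{-(k-1)},\qquad B=nR,\qquad V=\{-B,\dots,B\}^n .
$$
Let $G$ have vertex set $V$, with $u\sim u'$ when $Q(u-u')=h^2$. Equation (4.1) is a unified linear representation of $G$. Its entries are integers of absolute value at most $(n+1)B^2$.

**The representation is spanning.** Fix $u\in V$, and choose signs $w_j\in\{\pm1\}$ with $w_ju_j\le0$. If an integer vector $a$ satisfies $0\le w_ja_j\le B$ for all $j$, then $u+a\in V$. The $n$ vectors
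$$
w_nhe_n,\qquad w_nhe_n+w_je_j\quad(1\le j\le2k)
$$
have this property, and $Q$ equals $h^2$ on each. They affinely span the hyperplane $t=w_nh$. One further such vector, outside that hyperplane, is
$$
\begin{cases}
h(w_1e_1+w_{k+1}e_{k+1})&\text{if }w_1w_{k+1}=1,\\
h(w_1e_1+3w_{k+1}e_{k+1}+2w_ne_n)&\text{if }w_1w_{k+1}=-1 .
\end{cases}
$$
So $u$ has $n+1$ affinely independent neighbors $u'$. Their vectors $\bar\gamma_{u'}$ are linearly independent, as their first $n+1$ coordinates show. They are all annihilated by $\bar\lambda_u$, while $\bar\gamma_u$ is not. Together with $\bar\gamma_u$, they form a basis of $\mathbb R^{n+2}$.

If $d=n+3$, pad all vectors with a zero. Add one concept, adjacent to all the others, with $\bar\gamma=\bar\lambda=e_d$. The representation remains spanning and unified. The distribution $\nu$ below will not involve this extra concept.

**The edge distribution.** Draw $u$ uniformly from $V$, independently of $s$. A union bound over coordinates gives
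$$
\kappa:=\Pr(u+s\in V)\ \ge\ 1-\frac{nR}{2B+1}\ \ge\ \frac12 .
$$
Let $\nu$ be the law of $(u,u+s)$ conditioned on this event. It is supported on edges of $G$.

**The moment inequality.** Let $f:\mathbb Z^n\to\mathbb R$ be finitely supported, with Fourier transform $\hat f(\xi)=\sum_uf(u)e^{2\pi i\xi^\top u}$. Parseval's identity and Lemma 4.1 give
$$
\sum_u\mathbb E\,[f(u)f(u+s)]=\int_{[0,1]^n}|\hat f(\xi)|^2\,\mathbb E\cos(2\pi\xi^\top s)\,d\xi\ \ge\ -\eta\sum_uf(u)^2 . \tag{B.3}
$$
Summing over coordinates extends this inequality to vector-valued $f$.

Normalize the given vectors $v_u$ to unit length, and let $g$ be a uniform unit vector in $\mathbb R^D$. Put
$$
f(u)=v_u^{\otimes2r}-\mathbb E\,g^{\otimes2r}\quad(u\in V),\qquad f(u)=0\quad(u\notin V).
$$
Rotation invariance gives $\langle f(u),f(u')\rangle=(v_u^\top v_{u'})^{2r}-M_r(D)$ for $u,u'\in V$. Dividing (B.3) by $|V|$ yields
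$$
\kappa\,\big(\mathbb E_\nu\cos^{2r}(v_u,v_{u'})-M_r(D)\big)\ \ge\ -\eta\,(1-M_r(D))\ \ge\ -\eta .
$$
Therefore $\mathbb E_\nu\cos^{2r}(v_u,v_{u'})\ge M_r(D)-4P^{-(k-1)}$.

**The parameters.** For an absolute constant $C_1$, we have $\log_2((n+1)B^2)\le C_1(P+\log k)$. Take $P=\lfloor b/(2C_1)\rfloor$ and $c=1/(16C_1)$. Choose $C_0$ large enough that $b\ge C_0\log d$ implies
$$
C_1\log k\le b/2,\qquad P\ge4,\qquad cb\ge\sqrt b .
$$
The representation is then $b$-bit, and there are at most $(2B+1)^n+1\le2^{bd}$ concepts. Since $k-1\ge\max(1,d/2-3)$ and $P/4\ge cb$,
$$
\tfrac14P^{k-1}\ \ge\ (P/4)^{k-1}\ \ge\ (cb)^{d/2-3}=N .
$$
This proves (3.1). If all separable pairs are orthogonal, the case $r=1$ reads $0\ge1/D-1/N$, so $D\ge N$. ∎

### B.4 Proof of Theorem 3.2

Put $n_W=\bar\lambda_W^\top\bar\gamma_W$. This is a positive integer, and $n_W\le d\,4^b\le11^b$. Let $X=Cb$, with $C$ large enough that the product of the odd primes up to $X$ exceeds $11^b$. For each $W$, choose an odd prime $p_W\le X$ that does not divide $n_W$. At most $X/2$ different primes are used.

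**General representations.** The vector $\bar\gamma_W$ is nonzero modulo $p_W$. Color $W$ by $p=p_W$ together with the line that $\bar\gamma_W$ spans in $\mathbb F_p^d$.

If $Z$ has the same color, then $\bar\gamma_Z\equiv a\bar\gamma_W\pmod p$ for some $a\not\equiv0$. Thus $\bar\lambda_W^\top\bar\gamma_Z\equiv a\,n_W\not\equiv0$, and $Z\not\sim W$. The coloring is proper. It uses at most $(X/2)\cdot2X^{d-1}=X^d$ colors.

**Unified representations.** Let $\mathcal L\subseteq\mathbb Z^d$ be the lattice generated by the $\bar\gamma_W$, and let $\ell\le d$ be its rank. Since $J\bar\gamma_W=\bar\lambda_W$, we have $J\mathcal L\subseteq\mathbb Z^d$. So $q(x)=x^\top Jx$ has integer coefficients in any basis of $\mathcal L$. It induces a quadratic form on $\mathcal L/p\mathcal L\cong\mathbb F_p^{\ell}$.

For each odd prime $p\le X$, fix a maximal subspace $I_p$ on which this form vanishes. Let $I_p^\perp$ be its orthogonal space under the associated symmetric bilinear form. Then $I_p\subseteq I_p^\perp$ and $\dim I_p^\perp\ge\ell-\dim I_p$.

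If $I_p^\perp/I_p$ had dimension at least $3$, Chevalley–Warning would give $x\in I_p^\perp\setminus I_p$ with $q(x)=0$. The form would then vanish on $I_p+\mathbb F_px$, contradicting maximality. Hence $\ell-2\dim I_p\le2$, and $I_p$ has codimension at most $d/2+1$.

Color $W$ by three pieces of data:

1. the prime $p=p_W$;
2. the class of $\bar\gamma_W$ in $(\mathcal L/p\mathcal L)/I_p$;
3. whether the least positive residue of $n_W$ modulo $p$ is below $p/2$.

Suppose $W\sim Z$ agree on the first two. By (2.1), applied to both concepts,
$$
n_W+n_Z=q(\bar\gamma_W-\bar\gamma_Z)\equiv0\pmod p .
$$
Both residues are nonzero, so they lie on opposite sides of $p/2$. The coloring is therefore proper. It uses at most $(X/2)\cdot X^{d/2+1}\cdot2=X^{d/2+2}$ colors.

**From a coloring to a model.** Take a proper coloring with $D=\chi(G)$ colors. For each maximal clique $K$, add one new concept for every color missing from $K$. Make these new concepts adjacent to each other and to $K$, and to nothing else. The maximal cliques of the enlarged graph are exactly these completed cliques, and each contains every color once.

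Give a concept of color $i$ the vectors $\bar\gamma=\bar\lambda=e_i\in\mathbb R^D$. This representation is spanning, and the Euclidean inner product is causal. In the model of Section B.1, each maximal clique contributes one copy of $\{0,1\}^D$ to the list of word vectors. A uniformly random word vector thus has independent coordinates, which gives Assumption 3.3. ∎

### B.5 Proof of Theorem 3.4

**Upper bound.** Color $G$ with at most $F=(Cb)^d$ colors. Give each color an independent random sign vector in dimension $D=\lceil4\varepsilon^{-2}\log F\rceil$. By Hoeffding's inequality, a given pair of colors has $|\cos|>\varepsilon$ with probability at most $2e^{-D\varepsilon^2/2}\le2F^{-2}$. There are fewer than $F^2/2$ pairs, so some choice works for all of them.

**Lower bound.** Let $G$ be the graph of Theorem 3.1, and suppose that unit vectors $v_W\in\mathbb R^D$ have $|\cos|\le\varepsilon$ on its edges. Since $cb\ge\sqrt b$ and $d/2-3\ge d/14$, we have
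$$
\log N\ge\frac{d\log b}{28}.
$$

If $\varepsilon<N^{-1/2}$, then (3.1) with $r=1$ gives $1/D\le2/N$, as claimed.

If $N^{-1/2}\le\varepsilon\le1/5$, take
$$
r=\left\lfloor\frac{\log N}{2\log(1/\varepsilon)}\right\rfloor\ge1 .
$$
Then $1/N\le\varepsilon^{2r}$, and (3.1) gives
$$
2\varepsilon^{2r}\ \ge\ M_r(D)\ \ge\ \frac{r!}{(D+2r)^r}\ \ge\ \Big(\frac{r}{e(D+2r)}\Big)^r .
$$
Taking $r$-th roots and rearranging,
$$
D\ \ge\ r\Big(\frac1{2e\varepsilon^2}-2\Big)\ \ge\ \frac r{10\varepsilon^2}\ \ge\ \frac{\log N}{40\,\varepsilon^2\log(1/\varepsilon)} .
$$

Finally, suppose $1/5<\varepsilon\le0.99$. By the usual volume argument, the unit sphere of $\mathbb R^D$ has a $\frac1{20}$-net of size at most $41^D$. Color each concept by a nearest net point. Two concepts of the same color are within distance $1/10$, so their cosine is at least $0.995$ and they are not adjacent. Hence
$$
41^D\ge\chi(G)\ge D_0(G)\ge N .
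$$
In this range $\varepsilon^2\log(2/\varepsilon)$ is bounded below by a positive constant, which gives the stated bound. ∎

### B.6 Proof of Corollary 4.2

Fix $d$ and take $G$ from Theorem 3.1. The matrix $(\bar\lambda_W^\top\bar\gamma_Z)_{W,Z}$ shows that $\operatorname{minrank}_{\mathbb R}(\overline G)\le d$.

By Lovász (1979), $\vartheta(\overline G)$ is the maximum of $\mathbf 1^\top Y\mathbf 1/\operatorname{tr}Y$ over nonzero positive semidefinite matrices $Y$ that vanish at distinct nonadjacent vertices of $G$. For $u,u'\in V$, set
$$
Y_{uu'}=\tfrac12\Pr(s=u'-u)+\tfrac12\Pr(s=u-u')+\eta\,\mathbf 1[u=u'] .
$$
If $G$ has the extra concept, give it a zero row and column.

This matrix has the required zeros, and it is positive semidefinite by (B.3). Its trace is $\eta|V|$, and its entries sum to $(\kappa+\eta)|V|$. Therefore
$$
\vartheta(\overline G)\ \ge\ \kappa/\eta\ \ge\ \tfrac14P^{k-1}\ \ge\ N .
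$$
Since $m\le2^{bd}$, we have $b\ge(\log m)/d$, which gives the stated inequality. Letting $b\to\infty$ makes $N$, and hence $m$, arbitrarily large. ∎
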